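# A SHORT PROOF OF WEAK CONVERGENCE OF MULTIDIMENSIONAL EMPIRICAL PROCESSES UNDER SUMMABLE ϕ-MIXING

Claude

*Autonomous unpublished manuscript*

Sen (1974) proved that the empirical process of a stationary ϕ-mixing sequence of $p$-vectors with a continuous distribution function has a Gaussian limit in $D^p[0,1]$ when $\sum (n+1)\phi_n^{1/2}<\infty$. We give a short proof that needs only $\sum\phi_n<\infty$. Tightness comes from one exponential inequality for counts, proved by a summation by parts and a telescoping sum. Under the same assumptions, the argument also gives the sequential form of the theorem and a sub-Gaussian tail bound for the Kolmogorov–Smirnov statistic.

*AMS subject classifications.* 60F17, 60E15, 62G30.

*Key words and phrases.* Empirical process, ϕ-mixing, exponential inequality, tightness, Kolmogorov–Smirnov statistic.

## 1. Introduction

Consider a strictly stationary sequence $\{\mathbf X_i,\ -\infty<i<\infty\}$ in $R^p$, $p\ge1$, such that $\mathbf X_1$ has a continuous distribution function (df). Write $\mathscr M_a^b$ for the σ-field generated by the $\mathbf X_i$ with $a\le i\le b$. The sequence is assumed to be ϕ-mixing: there are constants $\phi_r\downarrow0$ with $|P(A\cap B)-P(A)P(B)|\le\phi_rP(A)$ for all $A\in\mathscr M_{-\infty}^k$ and $B\in\mathscr M_{k+r}^\infty$. Equivalently,

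$$|P(B\mid\mathscr M_{-\infty}^k)-P(B)|\le\phi_r\quad\text{a.s.},\qquad B\in\mathscr M_{k+r}^\infty. \tag{1.1}$$

Applying to each coordinate of $\mathbf X_i$ its own df gives a vector $\mathbf Y_i$ in $E^p=[0,1]^p$ with uniform marginals. Vectors are ordered coordinatewise, $\wedge$ is the coordinatewise minimum, $|\cdot|$ is the maximum norm, and $\mathbf 1=(1,\dots,1)$. For $\mathbf t\in E^p$ put

$$G(\mathbf t)=P\{\mathbf Y_1\le\mathbf t\},\qquad G_n(\mathbf t)=\frac1n\sum_{i=1}^nI\{\mathbf Y_i\le\mathbf t\},\qquad W_n(\mathbf t)=n^{1/2}[G_n(\mathbf t)-G(\mathbf t)]. \tag{1.2}$$

Extending the univariate results of Billingsley (1968) and Sen (1971), Sen ((1974) Theorem 2.1) showed that $W_n$ has a Gaussian limit in the Skorokhod space $D^p[0,1]$ if $\sum(r+1)\phi_r^{1/2}<\infty$. His proof of tightness combines a fourth moment inequality from his earlier paper with the multiparameter fluctuation inequality of Bickel and Wichura (1971). Our aim is a proof that needs neither. It works under the weaker condition

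$$\Phi=1+\sum_{r\ge1}\phi_r<\infty. \tag{1.3}$$

Several later theorems contain Sen's. Arcones and Yu (1994), Doukhan, Massart and Rio (1995) and Rio (1998) treat absolutely regular sequences, by coupling with independent blocks and then using entropy methods. Rio ((2000a) Chapter 7) treats strong mixing through a Fuk–Nagaev inequality, and Dedecker and Prieur (2007) use an inequality of Rosenthal type. Bücher (2015) and Dedecker, Kroll, Merlevède and Wendler (2026) pass to the sequential process by Ottaviani-type inequalities. In particular, the two limit theorems below follow from Rio (1998) and the last of these papers. The contribution here is the proof.

The closest earlier route is to insert the Bernstein inequality of Samson (2000), valid when $\sum\phi_r^{1/2}<\infty$, into Kolmogorov's dyadic chaining. The work then lies in Samson's inequality, which rests on coupling and on information inequalities of Marton's type. Related bounds have been obtained by blocking and coupling; see Wintenberger (2010). We show that for indicators, which are all that is needed, the exponential bound takes only a few lines. Its first step is a summation by parts, used for moment inequalities by Rio ((2000a) Chapter 2) and Dedecker and Doukhan (2003). This bounds the Laplace transform of a centered count by the expected total variation of its exponential. The second step, which we have not seen used for this purpose, is that a centered count can fall only slowly, so that the total variation nearly telescopes. The resulting proof of tightness uses no blocks, coupling, symmetrization or mixed moments, and it is the same in every dimension.

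Section 2 proves Sen's theorem and its sequential form. Section 3 shows that the same estimates improve his polynomial tail bounds to a sub-Gaussian one.

## 2. Weak convergence of the empirical and sequential empirical processes

Define

$$\gamma(\mathbf s,\mathbf t)=\sum_{r=-\infty}^{\infty}\operatorname{Cov}\big(I\{\mathbf Y_0\le\mathbf s\},\,I\{\mathbf Y_r\le\mathbf t\}\big),\qquad \mathbf s,\mathbf t\in E^p. \tag{2.1}$$

By (1.1) and (1.3) the series converges absolutely. For a function $x$ on a unit cube, let $\omega_\delta(x)=\sup\{|x(\mathbf t)-x(\mathbf s)|:|\mathbf t-\mathbf s|\le\delta\}$. Like Sen, we take as known a central limit theorem for real sums and the standard criterion for convergence in law. These are the only results quoted in the proofs.

**(A)** If $\{\eta_i\}$ is a bounded, centered, strictly stationary real sequence with summable strong mixing coefficients, then $n^{-1/2}\sum_{i=1}^n\eta_i$ converges in law to $N(0,\sigma^2)$, where $\sigma^2=\sum_{r=-\infty}^\infty E\eta_0\eta_r$. [Ibragimov and Linnik (1971), Theorem 18.5.4. The case $\sigma=0$ follows from Chebyshev's inequality.] For $\eta_i=f(\mathbf Y_i)$, the strong mixing coefficients are at most $\phi_r$.

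**(B)** Suppose that random elements $x_n$ of $D^d[0,1]$ have convergent finite dimensional laws, and that $\lim_{\delta\to0}\limsup_nP\{\omega_\delta(x_n)>\varepsilon\}=0$ for each $\varepsilon>0$. Then $x_n$ converges in law, in the $J_1$-topology, to a process with continuous paths and the limiting finite dimensional laws. [Billingsley (1968), Theorems 15.1 and 15.5, for $d=1$; Neuhaus (1971) and Straf (1972) for general $d$.]

Dependence enters the proof of tightness only through the following lemma.

**LEMMA 2.1.** *Assume* (1.1) *and* (1.3). *For $1\le i\le n$ let $B_i\in\mathscr M_i^i$, $q_i=P(B_i)$ and $\xi_i=I(B_i)-q_i$. Then*

$$E\exp\Big(\lambda\sum_{i=1}^n\xi_i\Big)\le\exp\Big(8\Phi\lambda^2\sum_{i=1}^nq_i\Big),\qquad|\lambda|\le\frac1{2\Phi}. \tag{2.2}$$

**PROOF.** Put $Z_0=1$, $Z_j=e^{\lambda(\xi_1+\dots+\xi_j)}$ and $D_j=Z_j-Z_{j-1}$. Then $D_j=Z_j(1-e^{-\lambda\xi_j})\le\lambda\xi_jZ_j$. Since $Z_j=1+D_1+\dots+D_j$ and $E\xi_j=0$,

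$$EZ_n-1\le\sum_{j=1}^nE[\lambda\xi_jZ_j]=\sum_{i=1}^nE[\lambda D_i(\xi_i+\dots+\xi_n)]\le\Phi\,E\sum_{i=1}^n|\lambda D_i|. \tag{2.3}$$

The last step holds because $D_i$ is $\mathscr M_{-\infty}^i$-measurable and, by (1.1), $|E(\xi_i+\dots+\xi_n\mid\mathscr M_{-\infty}^i)|\le1+\phi_1+\phi_2+\cdots=\Phi$.

For either sign of $\lambda$, the function $x\mapsto\lambda(e^{\lambda x}-1)$ is nondecreasing. Also $\xi_i\ge-q_i$, and $|e^y-1|\le2|y|$ for $|y|\le1$. Hence

$$\lambda D_i=\lambda(e^{\lambda\xi_i}-1)Z_{i-1}\ge\lambda(e^{-\lambda q_i}-1)Z_{i-1}\ge-2\lambda^2q_iZ_{i-1}.$$

Thus $|\lambda D_i|\le\lambda D_i+4\lambda^2q_iZ_{i-1}$, and the terms $\lambda D_i$ telescope:

$$\sum_{i=1}^n|\lambda D_i|\le\lambda(Z_n-1)+4\lambda^2\sum_{i=1}^nq_iZ_{i-1}. \tag{2.4}$$

Insert (2.4) in (2.3). We have $\Phi\lambda\le\frac12$, and $EZ_n\ge1$ by Jensen's inequality. So the term $\Phi\lambda(EZ_n-1)$ can be absorbed on the left, giving

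$$EZ_n\le1+\sum_{i=1}^na_i\,EZ_{i-1},\qquad a_i=8\Phi\lambda^2q_i.$$

By induction on $n$, $EZ_n\le\prod_{i=1}^n(1+a_i)$, and (2.2) follows. □

The next theorem contains Theorem 2.1 of Sen (1974).

**THEOREM 2.2.** *Under* (1.1) *and* (1.3), *and so in particular when $\sum(r+1)\phi_r^{1/2}<\infty$, the process $W_n$ converges in law in $(D^p[0,1],J_1)$ to a centered Gaussian process $W$ with continuous paths and covariance $\gamma$.*

**PROOF.** Applying (A) to finite linear combinations of the variables $I\{\mathbf Y_i\le\mathbf t\}-G(\mathbf t)$ gives, by the Cramér–Wold device, the convergence of the finite dimensional laws. By (B), it remains to bound the modulus of continuity.

For $k\ge0$, call a pair $(\mathbf s,\mathbf t)$ of points of $E^p$ a *$k$-link* if all their coordinates are multiples of $2^{-k}$ and $\mathbf s\le\mathbf t\le\mathbf s+2^{-k}\mathbf 1$. There are $(2^{k+1}+1)^p\le2^{(k+2)p}$ such pairs. Because the marginals of $G$ are uniform, each of them satisfies

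$$0\le G(\mathbf t)-G(\mathbf s)\le p2^{-k}. \tag{2.5}$$

Let $\Delta_k$ be the maximum of $|W_n(\mathbf t)-W_n(\mathbf s)|$ over the $k$-links. Apply Lemma 2.1 with $B_i=\{\mathbf Y_i\le\mathbf t\}\setminus\{\mathbf Y_i\le\mathbf s\}$ and $\lambda=\pm\theta n^{-1/2}$, and sum over the links and the two signs. This gives

$$Ee^{\theta\Delta_k}\le\exp\{p(k+3)+8\Phi p\,2^{-k}\theta^2\},\qquad0\le\theta\le n^{1/2}/(2\Phi). \tag{2.6}$$

When $2^k\le n$ we may take $\theta=2^{k/2}/(2\Phi)$. Jensen's inequality and $\Phi\ge1$ then yield

$$E\Delta_k\le2\Phi p\,(k+5)\,2^{-k/2}. \tag{2.7}$$

We now chain in the usual way. Fix integers $0\le l\le m$, and let $\mathbf t^{(k)}$ be $\mathbf t$ with each coordinate rounded down to a multiple of $2^{-k}$. The point $\mathbf t$ lies between the ends of the $m$-link $(\mathbf t^{(m)},\mathbf t^+)$, where $\mathbf t^+=(\mathbf t^{(m)}+2^{-m}\mathbf 1)\wedge\mathbf 1$. As in the proofs of Billingsley and Sen, the monotonicity of $G_n$ and $G$ together with (2.5) gives

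$$W_n(\mathbf t^{(m)})-pn^{1/2}2^{-m}\le W_n(\mathbf t)\le W_n(\mathbf t^+)+pn^{1/2}2^{-m}.$$

Each pair $(\mathbf t^{(k-1)},\mathbf t^{(k)})$ is a $k$-link, so

$$|W_n(\mathbf t)-W_n(\mathbf t^{(l)})|\le\sum_{l<k\le m}\Delta_k+\Delta_m+pn^{1/2}2^{-m}.$$

If $|\mathbf s-\mathbf t|\le2^{-l}$, then $\mathbf s^{(l)}\wedge\mathbf t^{(l)}$ forms an $l$-link with each of $\mathbf s^{(l)}$ and $\mathbf t^{(l)}$, whence $|W_n(\mathbf s^{(l)})-W_n(\mathbf t^{(l)})|\le2\Delta_l$. Therefore

$$\omega_{2^{-l}}(W_n)\le4\sum_{k=l}^m\Delta_k+2pn^{1/2}2^{-m}. \tag{2.8}$$

For $n\ge2^l$, choose $m$ with $2^m\le n<2^{m+1}$. By (2.7),

$$E\,\omega_{2^{-l}}(W_n)\le8\Phi p\sum_{k\ge l}(k+5)2^{-k/2}+4pn^{-1/2}. \tag{2.9}$$

The right side tends to $0$ as $n\to\infty$ and then $l\to\infty$. Markov's inequality and (B) complete the proof. □

The sequential process is

$$W_n^*(\mathbf t,u)=n^{-1/2}\sum_{1\le i\le nu}\big[I\{\mathbf Y_i\le\mathbf t\}-G(\mathbf t)\big],\qquad(\mathbf t,u)\in E^{p+1}. \tag{2.10}$$

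Lemma 2.1 allows the events to vary with $i$, so time can be treated as one more coordinate. This gives Theorem 2.2 of Sen (1974), again under the weaker condition.

**THEOREM 2.3.** *Under* (1.1) *and* (1.3), *$W_n^*$ converges in law in $(D^{p+1}[0,1],J_1)$ to a centered Gaussian process $W^*$ with continuous paths and $E[W^*(\mathbf s,v)W^*(\mathbf t,u)]=\min(u,v)\,\gamma(\mathbf s,\mathbf t)$.*

**PROOF.** We have $W_n^*=n^{1/2}(G_n^*-H_n)$, where $G_n^*$ is the empirical df of the points $(\mathbf Y_i,i/n)$, $1\le i\le n$, and

$$H_n(\mathbf t,u)=EG_n^*(\mathbf t,u)=G(\mathbf t)\lfloor nu\rfloor/n.$$

Both functions are nondecreasing. Across a $k$-link of $E^{p+1}$ with $2^k\le n$, the increase of $H_n$ is at most $p2^{-k}+2^{-k}+n^{-1}\le(p+2)2^{-k}$. This replaces (2.5). In Lemma 2.1 take for $B_i$ the event that $(\mathbf Y_i,i/n)$ lies below the upper end of the link but not below its lower end. Then $\sum q_i$ is $n$ times the increase of $H_n$. Only levels with $2^k\le n$ were used for (2.9), so (2.9) holds for $W_n^*$ with $p+2$ in place of $p$.

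For the finite dimensional laws, take a linear combination of finitely many values of $W_n^*$. For suitable $0=u_0<\dots<u_r=1$ it equals $T_1+\dots+T_r$, where

$$T_j=n^{-1/2}\sum_{nu_{j-1}<i\le nu_j}f_j(\mathbf Y_i)$$

and each $f_j$ is a fixed linear combination of the functions $I\{\cdot\le\mathbf t\}-G(\mathbf t)$. Deleting the last $b=\lfloor n^{1/4}\rfloor$ terms of each $T_j$ changes it by $O(n^{-1/4})$. By (1.1), the joint df of the shortened sums differs from the product of their df's by at most $r\phi_b$, which tends to $0$. By stationarity and (A), the $T_j$ therefore converge jointly to independent centered normal variables with variances $(u_j-u_{j-1})\sigma_j^2$, where $\sigma_j^2$ is the variance in (A) for $\eta_i=f_j(\mathbf Y_i)$. These are the laws required, since $W^*$ has independent increments in $u$, with covariances $(u_j-u_{j-1})\gamma$. Now apply (B). □

## 3. A sub-Gaussian tail bound for Kolmogorov–Smirnov statistics

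For independent vectors, Kiefer (1961) bounded $P\{\sup|W_n|>x\}$ by a multiple of $e^{-(2-\varepsilon)x^2}$. In the ϕ-mixing case, Sen ((1974) Theorem 3.2) obtained a bound of order $x^{-2(k+1)}$ when $\sum(r+1)^k\phi_r^{1/2}<\infty$, $k\ge1$. Sub-Gaussian bounds for dependent data can now be derived from concentration inequalities such as those of Rio (2000b) and Samson (2000); see Kontorovich and Weiss (2014) for Markov chains. Here such a bound follows from (2.6) and (2.8) alone. It implies Sen's bound for every $k$, although its exponent is not sharp.

**THEOREM 3.1.** *There are an absolute constant $c>0$ and a constant $C_p$ depending only on $p$ such that, under* (1.1) *and* (1.3),

$$P\Big\{\sup_{\mathbf t\in E^p}|W_n(\mathbf t)|>x\Big\}\le C_p\exp\Big(-\frac{cx^2}{p\Phi}\Big),\qquad n\ge1,\ x>0. \tag{3.1}$$

**PROOF.** Since $|W_n|\le n^{1/2}$, we may assume $x\le n^{1/2}$. Choose $m$ with $4pn^{1/2}/x\le2^m<8pn^{1/2}/x$. As $W_n(\mathbf 1)=0$, inequality (2.8) with $l=0$ gives

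$$\sup|W_n|\le4\sum_{k=0}^m\Delta_k+x/2.$$

Since $\sum_{k\ge0}2^{-k/4}<7$, the event in (3.1) forces $\Delta_k>y_k=2^{-k/4}x/56$ for some $k\le m$. The value $\theta=2^ky_k/(16p\Phi)$ is allowed in (2.6), because $2^ky_k\le2^mx<8pn^{1/2}$. Markov's inequality then gives

$$P\{\Delta_k>y_k\}\le\exp\{p(k+3)-2^{k/2}z\},\qquad z=\frac{cx^2}{p\Phi},\quad c=\frac1{32\cdot56^2}.$$

If $z\ge1$, then $2^{k/2}z\ge z+2^{k/2}-1$. Summing over $k$ proves (3.1) with

$$C_p=\sum_{k\ge0}\exp\{p(k+3)+1-2^{k/2}\}<\infty.$$

If $z<1$, then (3.1) holds because $C_p\ge e$. □
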